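# Optimal scaling of random walk Metropolis in rough Gaussian landscapes: a limit with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogrinc and Kendall showed that random walk Metropolis (RWM) scales anomalously when each factor of a product target is perturbed by a fractional Brownian path. They asked what happens when the perturbation is instead a Gaussian process indexed by $\mathbb R^n$. We determine the scaling limit of stationary RWM for Bayesian posteriors of this kind, for every Hölder continuous isotropic covariance and at every strength of perturbation. The limit is not a diffusion. It is a Gaussian process whose covariance solves the mode-coupling equation of glass theory, with a memory kernel that is singular for rough fields. For the fractional Brownian field with Hurst index $H\le1/2$ it is not even a semimartingale. The step size nevertheless enters only through a linear change of time. Consequently the anomalous acceptance rates are optimal for fractional fields, and $0.234$ is optimal for smooth ones. For fractional fields we obtain the exact asymptotic error of RWM as an estimator of the posterior mean, and show that the number of steps needed is of order $n^{1/H}$. For other fields the chain can stay in a set of vanishing probability while showing the optimal acceptance rate.

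## 1 Introduction

Optimal scaling theory explains how the step size of a Markov chain Monte Carlo algorithm should depend on the dimension $n$. For smooth product targets, Roberts, Gelman and Gilks (1997) proved that a coordinate of RWM with proposal variance $\ell^2/n$ converges to a Langevin diffusion. The diffusion is fastest at acceptance rate $0.234$. Later work weakened the smoothness assumptions (Durmus et al., 2017; Zanella et al., 2017) and allowed restricted forms of dependence (Breyer and Roberts, 2000; Mattingly et al., 2012; Yang et al., 2020). The limit processes in these papers are all diffusions.

Vogrinc and Kendall (2021) showed that some smoothness is needed. They added a fractional Brownian path of Hurst index $H$ to the marginal log-density. The proposal variance must then be of order $n^{-1/H}$, and the expected squared jump distance is largest at an acceptance rate below $0.234$. Their theorems concern a single step of the chain. In their Section 8.2(b) they proposed going beyond product targets by using a Gaussian perturbation indexed by all of $\mathbb R^n$.

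This paper carries out that proposal for the whole trajectory. We consider Gaussian fields with isotropic increments whose variance is of order $n$, as it is in the product model. Such a field changes the dynamics at leading order: the chain remembers the landscape it has crossed, and the memory survives in the limit.

For *Langevin dynamics in smooth fields* this phenomenon is known. The limiting equation below belongs to mode-coupling theory (Leutheusser, 1984; Bengtzelius et al., 1984). Physicists derived it for a particle in a random potential (Kinzelbach and Horner, 1993; Cugliandolo and Le Doussal, 1996). The closest rigorous results concern spherical spin glasses with analytic covariance: see Ben Arous, Dembo and Guionnet (2006), Dembo, Guionnet and Mazza (2007) and, for stationary dynamics, Dembo and Subag (2025). Related limits for quadratic Hamiltonians appear in Dandi et al. (2025), Fan et al. (2026) and, by physics methods, Kabashima (2026).

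Those arguments do not cover rough fields, for which we know of no earlier rigorous limit. The gradient does not exist, and the chain evaluates the field at far more than $n$ points. Arguments for product targets also fail, because moving a single coordinate by one unit changes the log-density by an amount with variance of order $n^{1-H}$.

We differentiate the *covariance* of the field instead of the field itself. This gives an exact formula for the drift, with a kernel that is singular where the chain revisits an earlier position. The main task is to rule out such returns on every scale. We cut the path in two and interpolate to a model in which the halves see independent fields.

Section 2 states the results. Sections 3 and 4 collect consequences of reversibility and of Gaussian interpolation. Section 5 controls acceptances and returns, and Section 6 identifies the limit. Section 7 deduces the main results, and Section 8 discusses their scope.

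## 2 Main results of the paper

For $x,y\in\mathbb R^n$ write $\langle x,y\rangle=x\cdot y/n$ and $\|x\|^2=|x|^2/n$. A *structure function* is a function
$$D(r)=\mu r+\int_{(0,\infty)}(1-e^{-pr})\,\nu(dp),\qquad \mu\ge0,\ \nu\ge0,$$
such that $D(r)\le Cr^h$ on $[0,1]$ for some $h\in(0,1]$. Its *field* is the continuous centred Gaussian process $W$ on $\mathbb R^n$ with
$$W(0)=0,\qquad \mathbb E(W(x)-W(y))^2=nD(\|x-y\|^2).$$
Apart from the Hölder condition, these are all the continuous isotropic increment variances valid in every dimension (Schoenberg, 1938). The choice $D(r)=\kappa r^H$ gives the fractional Brownian field.

Let $\gamma=N(0,I_n)$, let $W_0$ be the field of a structure function $D_0$, and let $x^*\sim\gamma$ be independent of $W_0$. The target is
$$\Pi(dx)\ \propto\ \exp\Big(W_0(x)-\frac n2D_0(\|x-x^*\|^2)\Big)\,\gamma(dx).\tag{1}$$
This is the posterior of $x^*$ under the prior $\gamma$ when a Hilbert-space-valued function of $x^*$ is observed in white noise. For fractional fields it is a high-dimensional version of the likelihood of a non-regular experiment (Ibragimov and Has'minskii, 1981). Put
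$$D(r)=r+D_0(r).$$

Let $(X_k)$ be RWM for $\Pi$ with proposals $N(x,\sigma_n^2I_n)$ and $X_0\sim\Pi$. Probabilities include the randomness of $\Pi$. We write $\Phi$ and $\varphi$ for the standard Normal distribution function and density.

**Theorem 1 (Scaling limit).** *The equation*
$$m'(t)+\frac12\int_0^tD'(m(s))\,m'(t-s)\,ds=1\tag{2}$$
*has exactly one solution $m\in\mathcal C^1[0,\infty)$ with $m(0)=0$, $m'(0)=1$ and $m>0$ on $(0,\infty)$. This solution is non-decreasing and concave.*

*Suppose $nD(\sigma_n^2)\to v\in(0,\infty)$, and set $a=2\Phi(-\sqrt v/2)$. Then for every $T>0$:*

*(i) The proportion of the first $\lfloor T/\sigma_n^2\rfloor$ proposals that are accepted tends to $a$ in probability.*

*(ii) In probability,*
$$\max_{j,k\le T/\sigma_n^2}\Big|\,\|X_j-X_k\|^2-m(a\sigma_n^2|j-k|)\Big|\to0 .$$

*(iii) Any fixed number of coordinates of $(X_{\lfloor t/\sigma_n^2\rfloor})_{t\le T}$ converge weakly to independent copies of $(U_{at})_{t\le T}$. Here $U$ is the centred stationary Gaussian process with $\mathbb E[U_0U_t]=1-m(t)/2$. It is Markov only if $D_0\equiv0$.*

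The process $U$ does not depend on the tuning. The best tuning therefore maximises $a\sigma_n^2$, although the limit is not a diffusion.

The next result describes long times. Let $r_*$ be the smallest positive root of $rD'(r)=2$, and let $\bar x$ be the mean of $\Pi$.

**Theorem 2 (Equilibration and trapping).** *In the setting of Theorem 1, $m(t)\to r_*$ as $t\to\infty$.*

*(a) Suppose $rD'(r)>2$ for all $r>r_*$. Then, with $N=\lfloor T/\sigma_n^2\rfloor$,*
$$\mathbb E\Big\|\frac1N\sum_{k<N}X_k-\bar x\Big\|^2\to\mathcal E(aT),\qquad \mathcal E(t)=\int_0^1(1-u)\big(r_*-m(tu)\big)\,du .$$
*The function $\mathcal E$ decreases strictly from $r_*/2$ to $0$.*

*(b) There are structure functions $D_0$, both smooth and rough, and a constant $r>0$ with the following property. The ball $\{x:\|x-X_0\|^2\le r\}$ has $\Pi$-measure tending to zero in probability. Yet for all $v$ and $T$ it contains the first $\lfloor T/\sigma_n^2\rfloor$ states of the chain with probability tending to one.*

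**Corollary 3 (Anomalous scaling).** *Let $D_0(r)=\kappa r^H$ with $\kappa>0$ and $0<H<1$, and let $\sigma_n^2=\ell^2n^{-1/H}$. Then*
$$X_{\lfloor n^{1/H}t\rfloor,1}\ \xrightarrow{w}\ U_{\Theta(\ell)t},\qquad\Theta(\ell)=2\ell^2\,\Phi(-\sqrt\kappa\,\ell^H/2).$$
*The mean squared error in Theorem 2(a), after $\lfloor n^{1/H}t\rfloor$ steps, tends to $\mathcal E(\Theta(\ell)t)$. For every $t>0$ this limit is smallest at the acceptance rate $2\Phi(-z)$, where $z>0$ solves*
$$2\Phi(-z)=Hz\varphi(z).$$
*If $H\le1/2$, then $U$ is not a semimartingale.*

These are the acceptance rates found by Vogrinc and Kendall; for example, $H=1/2$ gives about $7\%$. If instead $D_0'(0)<\infty$ and $\sigma_n^2=\ell^2/n$, then $v=D'(0)\ell^2$, and Theorem 1 gives the optimal rate $0.234$.

## 3 Generalities concerning RWM in a Gaussian environment

We work with a translation-invariant model and a lazy chain with truncated proposals. Section 7 returns to (1) and to ordinary RWM.

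**Framework 4.** Let $D\not\equiv0$ be any structure function and let $W$ be its field. Set
$$\Gamma(x)=nD(\|x\|^2),\qquad V=W-\tfrac12\Gamma,\qquad\alpha(\rho)=\tfrac12\min(1,e^\rho).$$
Let $\sigma=\sigma_n$ satisfy $nD(\sigma^2)\to v\in(0,\infty)$, and put $a=2\Phi(-\sqrt v/2)$. Let $\zeta,\zeta_0,\zeta_1,\dots$ be independent $N(0,\sigma^2I_n)$ vectors, each conditioned on $\big|\|\zeta\|^2/\sigma^2-1\big|\le n^{-1/3}$.

A *run* in the potential $V$ starts at $X_0=0$. It proposes $Y_k=X_k+\zeta_k$ and moves to $X_{k+1}=X_k+A_k\zeta_k$. Here $A_k$ is Bernoulli with parameter $\alpha(\rho_k)$, where $\rho_k=V(Y_k)-V(X_k)$. We call $(\zeta_k,A_k)$ *step $k$*. The $\sigma$-field $\mathcal F_k$ is generated by $V$ and the steps before step $k$.

Throughout, $n$ is large and step indices are at most $T/\sigma^2$. Constants $c,C$ do not depend on $n$, but may depend on $D$, $v$, $T$ and on any fixed order of moments. The $L^q$ norm of a random vector is that of its length $\|\cdot\|$. The definition of a structure function gives
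$$cn^{-1/h}\le\sigma^2\le C/n,\qquad D'(r)+r|D''(r)|\le3D(r)/r\le C(1+r^{h-1}).\tag{3}$$

Following Kipnis and Varadhan (1986), we view the environment from the chain. Put
$$\tau_yV=V(y+\cdot)-V(y),\qquad\omega_k=\tau_{X_k}V,\qquad\tilde\zeta_k=(1-2A_k)\zeta_k .$$

**Lemma 5.** *(a) Each $\omega_k$ has the law of $V$. Given $\omega_k$, the steps from $k$ onwards and the reversed steps $(\tilde\zeta_{k-1},A_{k-1}),\dots,(\tilde\zeta_0,A_0)$ form two independent runs in the potential $\omega_k$.*

*(b) For $p>0$, the sequence $\mathbb Ee^{-p\|X_k\|^2}$ is non-increasing and convex. The sequence $\mathbb E\|X_k\|^2$ is non-decreasing and concave.*

*(c) If $F$ is a scalar or vector function of the steps from $L$ onwards, and $K\le L$, then*
$$\big\|\mathbb E[F|\mathcal F_K]-\mathbb E[F|\mathcal F_0]\big\|_{L^2}\le\sqrt{K/L}\,\|F\|_{L^2}.$$

*Proof.* Tilting by $e^{V(y)}$ leaves covariances unchanged and makes the mean of $\tau_yV(x)$ equal to $-\Gamma(x)/2$. Hence
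$$\mathbb E[e^{V(y)}f(\tau_yV)]=\mathbb Ef(V),$$
an identity familiar from Kabluchko et al. (2009). Also $\alpha(\rho)=e^\rho\alpha(-\rho)$, and $\zeta$ is symmetric. Therefore $(\omega_0,\zeta_0,A_0,\omega_1)$ and $(\omega_1,\tilde\zeta_0,A_0,\omega_0)$ have the same law. The Markov property gives (a).

For $w\in\mathbb R^n$, define $P_wf(\omega)=\mathbb E[e^{iw\cdot X_1}f(\omega_1)\,|\,\omega_0=\omega]$. This operator is self-adjoint by (a), and laziness puts its spectrum in $[0,1]$. Thus $\mathbb Ee^{iw\cdot X_k}=(1,P_w^k1)$ is non-increasing and convex in $k$. Averaging over $w\sim N(0,\frac{2p}nI_n)$ gives the first claim in (b). Letting $p\downarrow0$ gives the second.

For (c), write $\mathbb E[F|\mathcal F_L]=f(\omega_L)$. The square of the left side is $\|P_0^{L-K}f\|_{L^2}^2-\|P_0^Lf\|_{L^2}^2$. The bound follows because $j\mapsto\|P_0^jf\|_{L^2}^2$ is non-negative and convex. ∎

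The *score* of step $k$ is
$$\xi_k=\alpha'(\rho_k)\,\frac{A_k-\alpha(\rho_k)}{\alpha(\rho_k)(1-\alpha(\rho_k))}.$$
It satisfies $|\xi_k|\le1$ and $\mathbb E[\xi_k|\mathcal F_k,\zeta_k]=0$. Hence $B_k=\sum_{j<k}\xi_j\zeta_j$ is a martingale.

Let $\tilde\xi_k$ be the score of the reversed step. On rejection $\tilde\xi_k=\xi_k$. On acceptance $\xi_k=1_{\rho_k<0}$ and $\tilde\xi_k=1-\xi_k$ almost surely. Therefore
$$X_{k+1}-X_k=\xi_k\zeta_k-\tilde\xi_k\tilde\zeta_k,\qquad \xi_k^2-\tilde\xi_k^2=\xi_k-\tilde\xi_k=2A_k1_{\rho_k<0}-A_k.\tag{4}$$
The first identity is a forward–backward martingale decomposition in the manner of Lyons and Zheng (1988).

**Lemma 6.** *The following hold uniformly for $k\le N$, with $o(1)$ understood in $L^2$.*

*(a) We have $\|X_N-X_k\|_{L^n}\le C\sigma\sqrt{N-k}$ and $\mathbb P\big(\|X_N-X_k\|^2>512\sigma^2(N-k)\big)\le2e^{-n}$. The $L^n$ bound also holds for $B_N-B_k$, conditionally on $V$.*

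*(b) Increments of $B$ over disjoint intervals have inner product $o(1)$, and $\|B_N-B_k\|^2\le\sigma^2(N-k)+o(1)$.*

*(c) We have $\langle B_N-B_k,X_N\rangle=\frac12\|X_N-X_k\|^2+o(1)$.*

*Proof.* For $\psi\in\mathbb R^n$,
$$\mathbb E[e^{\xi_j\langle\psi,\zeta_j\rangle}|\mathcal F_j]\le\mathbb E\cosh\langle\psi,\zeta\rangle\le e^{\sigma^2\|\psi\|^2/n}.$$
Apply Lemma A.1, with $b^2=2\sigma^2$, to both martingales in (4). This proves (a).

Suppose the vectors $Z_j$ are $\mathcal F_j$-measurable and bounded in $L^2$. Isotropy of $\zeta_j$ gives
$$\mathbb E\Big(\sum_j\xi_j\langle\zeta_j,Z_j\rangle\Big)^2\le\frac{2\sigma^2}n\sum_j\mathbb E\|Z_j\|^2=O(1/n).$$
This proves the orthogonality in (b), and also $\langle B_N-B_k,X_k\rangle=o(1)$. On expanding the square, it gives
$$\|B_N-B_k\|^2=\sigma^2\sum_{k\le j<N}\xi_j^2+o(1),$$
which completes (b).

The analogous expansion holds for $\tilde B=\sum_{k\le j<N}\tilde\xi_j\tilde\zeta_j$. By (4),
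$$2\langle B_N-B_k,X_N-X_k\rangle-\|X_N-X_k\|^2=\|B_N-B_k\|^2-\|\tilde B\|^2=\sigma^2\sum_{k\le j<N}(\xi_j-\tilde\xi_j)+o(1).$$
The last sum is a forward martingale minus a backward one, so it contributes $O(\sigma)$ in $L^2$. This proves (c). ∎

Part (c) is a pathwise fluctuation–dissipation relation. We also need a bound on the number $J(i,j)=\sum_{i\le k<j}A_k$ of accepted moves.

**Lemma 7.** *For all $q,K\ge1$ and $\varepsilon>0$, we have $\mathbb P(1+J(0,K)\le\varepsilon K)\le C_q\varepsilon^q$.*

*Proof.* Put $\bar\alpha(\omega)=\mathbb E_\zeta\,\alpha(\omega(\zeta))$. Given $\zeta_0$, the variable $\rho_0$ is Normal with bounded mean and variance. Jensen's inequality therefore gives
$$\mathbb P(J(0,L)=0)=\mathbb E(1-\bar\alpha(V))^L\le C_qL^{-q}\,\mathbb E\,\alpha(\rho_0)^{-q}\le C_qL^{-q}.$$
We may assume $1/K\le\varepsilon\le1/8$. Take $L=\lfloor1/(4\varepsilon)\rfloor$. There are at least $2\varepsilon K$ complete blocks of length $L$. On the event in question, at least half of them contain no acceptance. Stationarity and Markov's inequality finish the proof. ∎

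## 4 Variations on Gaussian interpolation

We use the following standard formula (see Talagrand, 2011, Section 1.3). Suppose $(Z,Z')$ is jointly Gaussian, with fixed marginal laws and with cross-covariances $c_{kl}(\theta)$ that are $\mathcal C^1$ in $\theta$. Then
$$\frac d{d\theta}\mathbb E[f_1(Z)f_2(Z')]=\sum_{k,l}\dot c_{kl}(\theta)\,\mathbb E[\partial_kf_1(Z)\,\partial_lf_2(Z')].\tag{5}$$
By mollification, it applies to products of bounded, Lipschitz, piecewise smooth functions of single non-degenerate coordinates.

If the values of all steps are fixed, the points $X_k,Y_k$ are deterministic. The conditional probability of the acceptance pattern is then
$$\Lambda=\prod_k\alpha(\rho_k)^{A_k}(1-\alpha(\rho_k))^{1-A_k}.$$
This is such a function of the Gaussian vector $(\rho_k)$, and $\partial_k\Lambda=\xi_k\Lambda$.

Under $\mathbb P_\theta$, let $W,W'$ be copies of the field with correlation $\theta\in[0,1]$. Let $X,X'$ be conditionally independent runs, of fixed lengths, in the corresponding potentials. By Lemma 5(a), $\mathbb P_1$ describes the two halves of one run cut at a fixed time. Under $\mathbb P_0$ the runs are independent.

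Write $\delta_kf=f(Y_k)-f(X_k)$, acting on a variable $x$. Define $\delta_l'$ in the same way for the second run, acting on a variable $y$. Put
$$G_{kl}=-\tfrac12\delta_k\delta'_l\,\Gamma(x-y),\qquad\mathcal S=\sum_{k,l}\xi_k\xi'_lG_{kl}.$$

**Lemma 8.** *For a bounded function $F$ of the steps of both runs,*
$$\frac d{d\theta}\mathbb E_\theta F=\mathbb E_\theta[F\mathcal S].$$
*If $F$ depends only on the first run, and $F'$ is the same function of the second, then $\operatorname{Var}\mathbb E[F|V]\le\mathbb E_1[FF'\mathcal S]$.*

*Proof.* With the steps fixed, $\operatorname{Cov}(\rho_k,\rho_l')=\theta G_{kl}$. Apply (5) to $\Lambda\Lambda'$ and integrate over the steps.

By the Wiener chaos expansion, $\mathbb E_\theta[FF']$ is a power series in $\theta$ with non-negative coefficients. Its increment over $[0,1]$ is the variance in question. By convexity this is at most its derivative at $1$. ∎

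The second assertion is the Gaussian Poincaré inequality. Using such an inequality to prove decay of correlations follows Gloria, Neukamm and Otto (2015).

We separate spatial scales by writing
$$\mathcal S=n\mu\langle B,B'\rangle+\frac n2\int\mathcal S_p\,\nu(dp),\qquad\mathcal S_p=\sum_{k,l}\xi_k\xi_l'\,\delta_k\delta'_l\,e^{-p\|x-y\|^2},\tag{6}$$
where $B,B'$ are the terminal values of the two martingales. Let $\mathcal S_p(I,I')$ denote the last sum restricted to $k\in I$ and $l\in I'$.

**Lemma 9.** *Let $u\le1$. Let $I,I'$ be integer intervals beginning at $i,i'$, each with at most $u/(p\sigma^2)$ elements. For $\lambda\in\mathbb R$, let $E$ be the event that*
$$\max_{k\in I}p\|X_k-X_i\|^2\le512,\qquad\max_{l\in I'}p\|X'_l-X'_{i'}\|^2\le512,\qquad p\|X_i-X'_{i'}\|^2\ge\lambda .$$
*Then $\|\mathcal S_p(I,I')1_E\|_{L^n(\mathbb P_\theta)}\le Cu\,e^{-\lambda/2}$.*

*Proof.* We may assume $p\sigma^2\le1$. Condition on both fields and on the steps before $i$ and $i'$. Put
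$$d=X_i-X'_{i'},\qquad\beta=\sqrt p\,\|d\|,\qquad b=2pd/n .$$
Let $\mathcal H$ be the complex $L^2$ space of $w\sim N(0,\frac{2p}nI_n)$, regarded as a real Hilbert space. Set $e_b(x)=e^{(\mathrm iw-b)\cdot x}\in\mathcal H$. Then
$$e^{-p\|d+x-y\|^2}=e^{-\beta^2}(e_b(x),e_{-b}(y))_{\mathcal H}.$$
Consequently $|\mathcal S_p(I,I')|\le e^{-\beta^2}|M|_{\mathcal H}|M'|_{\mathcal H}$ on $E$, where
$$M=\sum_{k\in I}\xi_kf_k\,(e_b(\zeta_k)-1),\qquad f_k=e_b(X_k-X_i)\,1_{p\|X_k-X_i\|^2\le512}.$$
The vector $M'$ is defined from the second run with $-b$ in place of $b$. The multiplier $f_k$ is predictable, and $|f_k(w)|\le e^{C\beta}$ for all $w$.

Let $\bar e_k$ be the mean of $e_b(\zeta_k)$ given $|\zeta_k|$. We split $e_b(\zeta_k)-1$ into $\bar e_k-1$ and $e_b(\zeta_k)-\bar e_k$.

Note that $|b|^2=4\beta^2p/n$. A second-order Taylor expansion gives $|\bar e_k(w)-1|\le e^{3\beta}\sigma^2(|w|^2+|b|^2)$. Hence $|\bar e_k-1|_{\mathcal H}\le Ce^{C\beta}p\sigma^2$, and the first part contributes at most $Ce^{C\beta}u$ to $|M|_{\mathcal H}$.

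On the ball $|z|^2\le2n\sigma^2$, the map $z\mapsto e_b(z)$ has Lipschitz constant at most $Ce^{C\beta}\sqrt{p/n}$ for the Euclidean norm. Recall that a centred $L$-Lipschitz function $f$ on a sphere of radius $\varrho$ satisfies $\mathbb Ee^f\le e^{CL^2\varrho^2/n}$ (Ledoux, 2001). Recall also that $\mathbb E[e^{\xi_kx}|\mathcal F_k,\zeta_k]\le\cosh x$. It follows that the increments $\xi_kf_k(e_b(\zeta_k)-\bar e_k)$ satisfy Lemma A.1 with constant $Ce^{C\beta}\sqrt{p\sigma^2}$.

Thus $M$ has conditional $L^n$ norm at most $Ce^{C\beta}\sqrt u$, and so does $M'$. They are conditionally independent. Finally, $e^{-\beta^2+C\beta}\le C'e^{-\beta^2/2}$, and $\beta^2\ge\lambda$ on $E$. ∎

## 5 Acceptances and returns in the random environment

Put $\bar\alpha_1(\omega)=\mathbb E_\zeta\,\alpha'(\omega(\zeta))$.

**Proposition 10.** *For every $t>0$, in $L^2$,*
$$\sigma^2\sum_{k<t/\sigma^2}A_k\to\frac{at}2,\qquad\sigma^2\sum_{k<t/\sigma^2}\bar\alpha_1(\omega_k)\to\frac{at}4 .$$

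*Proof.* We have $\bar\alpha_1(\omega_k)=\mathbb E[A_k1_{\rho_k<0}|\mathcal F_k]$. By (4) and orthogonality of martingale differences, the second limit follows from the first.

Since $\rho_0\xrightarrow wN(-v/2,v)$, we have $\mathbb EA_0\to a/2$. Lemma 5(a) gives $\operatorname{Cov}(A_0,A_{j+1})=(f,P_0^jf)$ with $f=\bar\alpha-\mathbb EA_0$. This is non-negative and non-increasing in $j$, and equals $\operatorname{Var}\mathbb E[A_K|V]$ when $j=2K$. It therefore suffices to show that every subsequence has a further subsequence along which
$$\lim_{K\to\infty}\limsup_n\operatorname{Var}\mathbb E[A_K|V]=0.\tag{7}$$

Choose the further subsequence so that $nD(j\sigma^2)\to d_j$ for every integer $j\ge0$. Put $b_j=-\frac12(d_{j+2}-2d_{j+1}+d_j)$. Since $D'$ is non-negative, non-increasing and convex, the $b_j$ are non-negative, non-increasing and summable. Hence $\sum_j(j+1)b_j^2<\infty$.

Any fixed number of the vectors $\zeta_k/\sigma$ and $\zeta'_l/\sigma$ are asymptotically orthonormal. So for fixed $k,l$ we have $G_{kl}=b_J+o(1)$ in probability, where $J$ counts the acceptances before steps $k$ and $l$ of the two runs. Also $|G_{kl}|\le C$ by the Cauchy–Schwarz inequality. Under $\mathbb P_1$, the count $J$ has the law of $J(0,k+l)$. Lemma 7 with $q=3$ gives
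$$u_{kl}:=\limsup_n\mathbb E_1G_{kl}^2\le C\sum_{i\ge0}8^{-i}\,b^2_{\lfloor2^{-i-1}(k+l)\rfloor}.$$
It follows that $\sum_{k,l}u_{kl}\le C\sum_i2^{-i}\sum_j(j+1)b_j^2<\infty$.

Apply Lemma 8 with $F=A_K$, and fix $L\le K$. The terms $\xi_k\xi_l'G_{kl}$ are orthogonal, because each is a martingale difference in either run when the other is held fixed. For $k,l<L$, the same property lets us replace $A_K$ by $\mathbb E[A_K|\mathcal F_L]-\mathbb E[A_K|\mathcal F_0]$. Lemma 5(c) now yields
$$\limsup_n\operatorname{Var}\mathbb E[A_K|V]\le CL^2\sqrt{L/K}+\Big(\sum_{\max(k,l)\ge L}u_{kl}\Big)^{1/2}.$$
Let $K\to\infty$ and then $L\to\infty$ to obtain (7). ∎

The next estimate controls the singular kernel. Put
$$Q_k=\sigma^2+\|X_k\|^2,\qquad t_k=(k+1)\sigma^2 .$$

**Proposition 11 (Returns are rare).** *For every $q\ge1$, we have $\|Q_k^{-1}\|_{L^q}\le C_q\,t_k^{-1-h/2}$.*

*Proof.* Put $\eta=h/4$. We first show that, for a small constant $t_*<1$ and every $q\ge2$,
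$$\mathbb P\big(Q_N<\tfrac12t^{1+\eta}\big)\le C_qt^q\qquad\text{whenever }0<t=N\sigma^2\le t_*.\tag{8}$$
By (3), any error of size $N^2e^{-cn^{3/4}}$ is $O(t^q)$.

A *window* is an integer interval $[i,j]\subset[0,N]$. Its duration is $s=\sigma^2(j-i)$. Call it *regular* if
$$\|X_j-X_i\|^2\le512s\qquad\text{and}\qquad\sigma^2(1+J(i,j))\ge s^{1+\eta}.$$
Call it *bent* if $j-i\ge2$ and, with $k=\lfloor(i+j)/2\rfloor$,
$$\langle X_i-X_k,X_j-X_k\rangle>s^{h/8}\,\|X_i-X_k\|\,\|X_j-X_k\|.$$

*Step 1: irregular windows are rare.* Lemma 6(a) deals with the first condition. If the second fails in some window, take an aligned dyadic window inside it with more than a quarter of its length. Its length $K'$, duration $s'$ and acceptance count $J$ satisfy $1+J\le16K'(s')^\eta$. By Lemma 7 this has probability at most $C_q(s')^q$.

There are at most $t/s'$ aligned windows of duration $s'$. Summing over dyadic durations, all windows are regular except with probability $C_qt^q$.

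*Step 2: without bent windows the chain moves away.* If $[i,j]$ is not bent, then
$$\|X_j-X_i\|^2\ge(1-s^{h/8})\big(\|X_i-X_k\|^2+\|X_j-X_k\|^2\big).$$
Each bisection multiplies the duration by at most $2/3$. For small $t_*$, the product of the factors $1-s^{h/8}$ along any sequence of bisections is therefore at least $3/4$. Each accepted step has squared length at least $\frac23\sigma^2$. Hence a regular window that contains no bent window, itself included, satisfies
$$\sigma^2+\|X_j-X_i\|^2\ge\tfrac12\sigma^2(1+J(i,j))\ge\tfrac12s^{1+\eta}.\tag{9}$$

*Step 3: a minimal bent window is very unlikely.* Fix a window of duration $s$. Let $\mathcal A$ be the event that it is bent, that all windows contained in it are regular, and that none of its proper subwindows is bent.

Cut the window at its midpoint. Then $\mathcal A$ becomes an event determined by the steps of two runs, and its probability is $\mathbb P_1(\mathcal A)$. The starting points of step $k$ of the first run and step $l$ of the second bound a proper subwindow. So on $\mathcal A$, (9) gives
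$$\sigma^2+\|X_k-X_l'\|^2\ge\tfrac12\big((k+l)\sigma^2\big)^{1+\eta}.\tag{10}$$

We bound $\|\mathcal S_p1_{\mathcal A}\|_{L^n(\mathbb P_\theta)}$ in three ranges of $p$.

* For $p\le1/s$, apply Lemma 9 to the whole runs, with $u=ps$ and $\lambda=0$. The bound is $Cps$.
* For $1/s<p\le\sigma^{-2}$, divide both runs into blocks of $\lfloor1/(p\sigma^2)\rfloor$ steps, numbered from zero. By (10), Lemma 9 applies to blocks $\iota,\iota'$ with $u=1$ and $\lambda=\frac18p^{-\eta}(\iota+\iota')-1$. Summing over pairs of blocks gives $Cp^{2\eta}$.
* For $p>\sigma^{-2}$, use $e^{-p\|x-y\|^2}\le e^{-\|x-y\|^2/\sigma^2}$. By (10), the $(k,l)$ term is at most $C\exp(-\frac14\sigma^{2\eta}(k+l))$ in absolute value. The sum is at most $C\sigma^{-4\eta}\le Cp^{2\eta}$.

Next, $\mu s+\int\min(ps,1)\,\nu(dp)\le2D(s)$, and so $\nu[p,\infty)\le Cp^{-h}$ for $p\ge1$. Using (6), and Lemma 6(a) for the linear term, we obtain
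$$\|\mathcal S1_{\mathcal A}\|_{L^n(\mathbb P_\theta)}\le Cn\,s^{h-2\eta}=Cn\,s^{h/2}.$$
Lemma 8 and Hölder's inequality give
$$\frac d{d\theta}\mathbb P_\theta(\mathcal A)\le Cns^{h/2}\,\mathbb P_\theta(\mathcal A)^{1-1/n}.$$

Under $\mathbb P_0$ the endpoints of the runs are independent and rotation invariant. A cap $\{x_1>\varepsilon\}$ of the Euclidean unit sphere has measure at most $e^{-n\varepsilon^2/2}$ (Ball, 1997, Lemma 2.2). Thus $\mathbb P_0(\mathcal A)\le e^{-ns^{h/4}/2}$. Integrating the differential inequality gives
$$\mathbb P_1(\mathcal A)^{1/n}\le e^{-s^{h/4}/2}+Cs^{h/2}\le1-\tfrac14s^{h/4},$$
provided $t_*$ is small. Since $s^h\ge\sigma^{2h}\ge c/n$, we conclude that $\mathbb P_1(\mathcal A)\le e^{-cn^{3/4}}$.

If all windows are regular and one of them is bent, then $\mathcal A$ occurs for a shortest bent window. A union bound and (9) now prove (8).

*Step 4: negative moments.* The case $k=0$ is immediate. For $k\ge1$ put $t=\min(k\sigma^2,t_*)$, so that $t\ge ct_k$. Given $\sigma^2\le r\le t^{1+2\eta}$, choose $N=\lfloor r^{1/(1+2\eta)}/\sigma^2\rfloor$. Then $1\le N\le k$. Lemma 5(b) and (8) give, for every $q$,
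$$\mathbb P(Q_k\le r)\le e\,\mathbb Ee^{-Q_k/r}\le e\,\mathbb Ee^{-Q_N/r}\le C_qr^q+e\exp\big(-cr^{-\eta/(1+2\eta)}\big)\le C'_qr^q .$$
For $r<\sigma^2$ the probability is zero. Integrating these tail bounds proves the proposition. ∎

## 6 The mode-coupling limit

As in Ben Arous, Dembo and Guionnet (2006), we close the equations by Gaussian integration by parts. Here it is combined with integration by parts in the proposal. Put
$$g(x)=\tfrac12\nabla\Gamma(x)=D'(\|x\|^2)\,x,\qquad\chi_k=g(Y_k-\zeta)-g(X_k-\zeta),$$
where $\zeta$ is the spare proposal of Framework 4, independent of the field and the run.

**Lemma 12.** *(a) We have $\|\chi_k\|_{L^2}\le C\sigma t_k^{h/2-1}$. For fixed $\delta>0$, uniformly over $t_k\ge\delta$,*
$$\|\chi_k-D'(Q_k)\zeta_k\|_{L^2}=o(\sigma).$$

*(b) Let $F$ be a bounded $\mathbb R^n$-valued function of the first $N$ steps, and let $F^\perp$ be its component orthogonal to $\zeta$. Then*
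$$\mathbb E\big[\alpha(V(\zeta))\langle\zeta,F\rangle\big]=\mathbb E\Big[\frac{|\zeta|^2}{n-1}\,\alpha'(V(\zeta))\Big\langle\sum_{k<N}\xi_k\chi_k,\ F^\perp\Big\rangle\Big].\tag{11}$$

*Proof.* With $z_u=X_k-\zeta+u\zeta_k$,
$$\chi_k=\int_0^1\Big(D'(\|z_u\|^2)\zeta_k+2D''(\|z_u\|^2)\langle z_u,\zeta_k\rangle z_u\Big)du .$$
Let $\vartheta$ be the angle between $X_k$ and $\zeta$, taken to be $\pi/2$ if $X_k=0$. Let $\vartheta'$ be the angle between $X_k-\zeta$ and $\zeta_k$. Then
$$\|z_u\|^2\ge\tfrac13Q_k\sin^2\vartheta\,\sin^2\vartheta'.$$
By isotropy, negative moments of the sines of any fixed order are bounded for large $n$. The first bound in (a) follows from (3), Proposition 11 and the inequality $(1-h)(1+h/2)\le1-h/2$.

Moreover $\|z_u\|^2-Q_k\to0$ and $\langle z_u,\zeta_k\rangle/\sigma\to0$ in every $L^q$, uniformly in $k$ and $u$. For $t_k\ge\delta$, all fixed positive and negative moments of $Q_k$ and $\|z_u\|$ are bounded. This gives the second bound.

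For (b), fix the values of the steps and put $f(y)=\mathbb E[\alpha(V(y))\Lambda]$. On a sphere $|y|=\varrho$, the law of $V(y)$ is constant. For almost every $\varrho$ the sphere avoids all the points $X_k,Y_k$, and on it
$$\nabla_y\operatorname{Cov}(V(y),\rho_k)=g(Y_k-y)-g(X_k-y).$$
By (5), the tangential gradient of $f$ is the tangential part of
$$\sum_k\mathbb E[\alpha'(V(y))\xi_k\Lambda]\,\big(g(Y_k-y)-g(X_k-y)\big).$$
By the divergence theorem, the spherical average of $yf(y)$ is $\varrho^2/(n-1)$ times the average of this tangential gradient. Take the inner product with $F$, then integrate over $\varrho$ and the steps. Part (a) justifies Fubini's theorem. ∎

**Proposition 13.** *Fix $0<\delta<t_\circ$ and $\varepsilon>0$. Let $t_\circ\le L\sigma^2\le N\sigma^2\le T$, and let $\Psi$ be a function of steps $L,\dots,N-1$ with $|\Psi|\le1$. Put $k_j=\lfloor(\delta+j\varepsilon)/\sigma^2\rfloor\wedge N$ and*
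$$\Sigma=\sum_{j\ge0}D'(Q_{k_j})\big(\|X_N-X_{k_j}\|^2-\|X_N-X_{k_{j+1}}\|^2\big).$$
*Then, uniformly in $L$, $N$ and $\Psi$,*
$$\Big|\frac2{\sigma^2}\mathbb E\big[\Psi\,\alpha(V(\zeta))\langle\zeta,X_N\rangle\big]-\mathbb E\big[\Psi\,\bar\alpha_1(V)\,\Sigma\big]\Big|\le C\delta^{h/4}+C_\delta\sqrt\varepsilon+o(1).$$
*The constant $C$ may depend on $t_\circ$, but not on $\delta$ or $\varepsilon$.*

*Proof.* Use (11) with $F=\Psi X_N$, and write $F_K=\mathbb E[F|\mathcal F_K]$.

*Terms with $k<k_0$.* For $1\le K\le L$, decompose
$$X_N=X_K+\sum_{j\ge0}\big(X_{2^{j+1}K\wedge L}-X_{2^jK\wedge L}\big)+(X_N-X_L).$$
After multiplication by $\Psi$, each piece contributes at most $C\sigma\sqrt K$ to $\|F_K-F_0\|_{L^2}$. For the first piece this is Lemma 6(a). For the others, combine Lemma 6(a) with Lemma 5(c). Hence
$$\|F_K-F_0\|_{L^2}\le C\sigma\sqrt K\,\big(1+\log(L/K)\big).$$

Group the indices $k<k_0$ into ranges $\lfloor K/2\rfloor\le k<K$, with $K=\lfloor2^{-j}k_0\rfloor$. Given $V$ and $\zeta$, the vectors $\xi_k\chi_k$ are martingale differences. On each range we may therefore replace $F$ by $F_K-F_0$. By Lemma 12(a), the sum of $\xi_k\chi_k$ over the range has $L^2$ norm at most $C\sigma\sqrt K(K\sigma^2)^{h/2-1}$.

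After division by $\sigma^2$, the range contributes at most
$$C(K\sigma^2)^{h/2}\Big(1+\log\frac T{K\sigma^2}\Big)\le C(K\sigma^2)^{h/4}$$
to (11). These bounds sum to $C\delta^{h/4}$.

*Terms with $k\ge k_0$.* Since $\zeta$ is independent of $F$, we have $\|F-F^\perp\|_{L^2}=O(n^{-1/2})$. Use Lemma 12(a) and orthogonality of martingale differences, then average over $\zeta$. After division by $\sigma^2$, these terms contribute
$$\mathbb E\Big[\Psi\,\bar\alpha_1(V)\Big\langle\sum_{k_0\le k<N}D'(Q_k)\xi_k\zeta_k,\ X_N\Big\rangle\Big]+o(1).$$
For $k_j\le k<k_{j+1}$, Lemma 6(a) and Proposition 11 give $\|D'(Q_k)-D'(Q_{k_j})\|_{L^2}\le C_\delta\sqrt\varepsilon$. At a cost of $C_\delta\sqrt\varepsilon$ we may therefore replace the sum by $\sum_jD'(Q_{k_j})(B_{k_{j+1}}-B_{k_j})$. By Lemma 6(c), its inner product with $X_N$ is $\Sigma/2+o(1)$ in $L^1$. ∎

**Theorem 14.** *In Framework 4, equation (2) has a unique solution $m$ in the class specified in Theorem 1. It is non-decreasing and concave. Uniformly on $[0,T]^2$, in probability,*
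$$\Delta_n(s,t):=\|X_{\lfloor t/\sigma^2\rfloor}-X_{\lfloor s/\sigma^2\rfloor}\|^2\to m\big(\tfrac a2|t-s|\big).$$

*Proof. Step 1: compactness.* By Lemma 6(a), with probability tending to one the pseudo-metric $\sqrt{\Delta_n}$ is everywhere at most $\sqrt{512(|t-s|+\sigma^2)}$. So every subsequence has a further subsequence along which $\Delta_n$ converges in law, in the uniform norm, to a continuous random function $\Delta$. Its square root is a pseudo-metric, and
$$\Delta(s,t)\le512|t-s|,\qquad\|\Delta(s,t)^{-1}\|_{L^q}\le C_q|t-s|^{-1-h/2}.\tag{12}$$
The second bound follows from Proposition 11 and Fatou's lemma.

For $r=2^{-j}$, consider pairs of points of $r^3\mathbb Z\cap[0,T]$ at distance at least $r/2$. The probability that $\Delta\le r^{1+h}$ for one such pair is at most $C_qr^{-6+qh/2}$. Moving points to the grid changes $\sqrt\Delta$ by $O(r^{3/2})$. By the Borel–Cantelli lemma, there is almost surely a random $c>0$ such that
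$$\Delta(s,t)\ge c|t-s|^{1+h}\qquad\text{for all }s,t\le T.\tag{13}$$

*Step 2: absolute continuity.* Fix $t$ and a partition $(u_j)$ of $[0,t]$. By Lemma 6(b), the corresponding increments of $B$ are asymptotically orthogonal. Bessel's inequality and Lemma 6(c) give
$$\sum_j\frac{\big(\Delta(u_j,t)-\Delta(u_{j+1},t)\big)^2}{u_{j+1}-u_j}\le4\Delta(0,t).$$
Apply this to all dyadic partitions. It follows that $\Delta(\cdot,t)$ is absolutely continuous on $[0,t]$, and that $R(s,t)=-\partial_s\Delta(s,t)$ satisfies $\int_0^tR(s,t)^2ds\le C$.

By (3) and (12), $\|D'(\Delta(r,u))\|_{L^2}\le C(u-r)^{h/2-1}$. Therefore
$$\mathbb E\int_0^t\!\!\int_r^tD'(\Delta(r,u))\,|R(u,t)|\,du\,dr<\infty.\tag{14}$$

*Step 3: the equation.* Fix $s<s'<s''<t$. Let $\Psi$ be a bounded continuous function of finitely many values of $\Delta$ on $[s'',t]^2$. Let $\Psi_n$ be the same function of $\Delta_n$, and put $N=\lfloor t/\sigma^2\rfloor$. We have
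$$\|X_N-X_{i-1}\|^2-\|X_N-X_i\|^2=A_{i-1}\|\zeta_{i-1}\|^2-2A_{i-1}\langle\tilde\zeta_{i-1},X_N-X_i\rangle .$$
Multiply by $\Psi_n$, take expectations, and sum over $s<i\sigma^2\le s'$.

By Lemma 5(a), $\tilde\zeta_{i-1}$ is a spare proposal for the run restarted at time $i$. So Proposition 13 applies to the last term, with $t_\circ=(s''-s')/2$. Write $\Sigma_i$ for the variable $\Sigma$ of the restarted run. Up to an error $C\delta^{h/4}+C_\delta\sqrt\varepsilon+o(1)$,
$$\mathbb E\big[\Psi_n(\Delta_n(s,t)-\Delta_n(s',t))\big]=\mathbb E\Big[\Psi_n\,\sigma^2\sum_i\big(A_{i-1}-\bar\alpha_1(\omega_i)\Sigma_i\big)\Big].$$

By (13), the function $r\mapsto\Sigma_{\lfloor r/\sigma^2\rfloor}$ converges in law, jointly with $\Delta_n$ and uniformly on $[s,s']$, to the continuous function
$$\Sigma(r)=\sum_jD'(\Delta(r,u_j))\big(\Delta(u_j,t)-\Delta(u_{j+1},t)\big),\qquad u_j=(r+\delta+j\varepsilon)\wedge t .$$
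By Proposition 10, the measure giving mass $\sigma^2\bar\alpha_1(\omega_i)$ to each point $i\sigma^2$ converges weakly, in probability, to $\frac a4dr$. For fixed $\delta$ and $\varepsilon$ the $\Sigma_i$ are bounded in $L^2$, so expectations converge too.

Now let $\varepsilon\downarrow0$. By (12) and Step 2, $\Sigma(r)\to\int_{r+\delta}^tD'(\Delta(r,u))R(u,t)\,du$ in $L^1$, uniformly in $r$. Then let $\delta\downarrow0$, using (14). We obtain $\mathbb E[\Psi(Z_s-Z_{s'})]=0$, where
$$Z_s=\Delta(s,t)-\int_s^t\Big(\frac a2-\frac a4\int_r^tD'(\Delta(r,u))R(u,t)\,du\Big)dr .$$

By continuity we may let $s''\downarrow s'$. Thus $Z$ is a martingale in reversed time, for the filtration generated by the restrictions of $\Delta$ to $[s,t]^2$. It is continuous, has finite variation, and vanishes at $t$. Hence it is identically zero. Almost surely, for every rational $t$ and almost every $s<t$,
$$R(s,t)=\frac a2-\frac a4\int_s^tD'(\Delta(s,u))R(u,t)\,du.\tag{15}$$

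*Step 4: identification.* By Lemma A.2, at most one function satisfies (13) and (15). So $\Delta$ is deterministic and does not depend on the subsequence. Stationarity gives $\Delta(s,t)=m(\frac a2|t-s|)$ for some function $m$, and (15) becomes (2) almost everywhere.

The proof of Lemma A.2 shows that $m'$ is locally bounded. The convolution in (2) is therefore continuous and vanishes at zero. Hence $m\in\mathcal C^1$ and $m'(0)=1$. Conversely, any solution of (2) in the stated class gives a solution of (13) and (15), which proves uniqueness. Monotonicity and concavity follow from Lemma 5(b). ∎

## 7 Application to rough posterior targets

*Proof of Theorem 1.* Write $\Gamma_0(x)=nD_0(\|x\|^2)$ and
$$L(x)=W_0(x)-\tfrac12\Gamma_0(x-x^*)+\tfrac12\Gamma_0(x^*).$$
By the Cameron–Martin formula, the law of $L$ given $x^*$ has density $e^{L(x^*)}$ relative to the law of $W_0-\Gamma_0/2$. So (1) is almost surely normalisable, and $\Pi$ is the conditional law of $x^*$ given $L$. In particular $(X_0,\Pi)$ has the law of $(x^*,\Pi)$, and each $X_k$ has unconditional law $\gamma$.

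Seen from $x^*$, the log-density of $\Pi$ is, up to a constant,
$$y\mapsto\big[W_0(x^*+y)-W_0(x^*)-x^*\cdot y\big]-\tfrac12\big[\Gamma_0(y)+|y|^2\big].$$
This is the potential $V$ of Framework 4 with $D(r)=r+D_0(r)$. Hence $X_k-X_0$ has the law of ordinary RWM in $V$, started at zero.

Over $O(\sigma^{-2})$ steps, the Gaussian and truncated proposals can be coupled to agree except with probability $C\sigma^{-2}e^{-cn^{1/3}}$, which tends to zero. The lazy chain is the ordinary chain evaluated at the partial sums $S_k$ of independent fair Bernoulli variables. These sums visit every non-negative integer, and $\sigma^2\max_k|S_k-k/2|\to0$ in probability. So Proposition 10 gives (i), and Theorem 14 gives (ii) and the assertions about $m$.

Since $\|X_k\|^2\to1$, polarisation gives
$$\langle X_{\lfloor s/\sigma^2\rfloor},X_{\lfloor t/\sigma^2\rfloor}\rangle\to1-\tfrac12m(a|t-s|)$$
in probability. The law of the path is rotation invariant. Its first few coordinates are therefore distributed as its projections on an independent uniformly random orthonormal frame. Constructing that frame by orthonormalising independent Gaussian vectors gives the finite-dimensional convergence in (iii).

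For the lazy truncated chain, rotation invariance and Lemma 6(a) give
$$\mathbb E(X_{j,1}-X_{k,1})^4\le3\,\mathbb E\|X_j-X_k\|^4\le C\sigma^4(j-k)^2 .$$
Kolmogorov's criterion gives tightness with continuous limits, and this survives the time change.

If $U$ is Markov, its covariance is exponential, so $m(t)=2(1-e^{-t/2})$. Substitution in (2) gives $\int_0^tD_0'(m(s))m'(t-s)\,ds=0$. This forces $D_0\equiv0$. ∎

Let $\Delta_\infty=\|X-X'\|^2$, where $X,X'$ are conditionally independent draws from $\Pi$.

**Lemma 15.** *In every dimension, $\mathbb E[\Delta_\infty D'(\Delta_\infty)]\le2$.*

*Proof.* Fix $\lambda>1$, and let $W,W'$ be independent fields of $D$. For $u\in[0,1]$ set
$$V_u(x)=\sqrt{1-u}\,W(x)+\sqrt u\,W'(\sqrt\lambda x)-\tfrac12\big((1-u)\Gamma(x)+u\Gamma(\sqrt\lambda x)\big).$$
This is the potential of a structure function with linear coefficient at least $1$. It therefore arises from a posterior (1), seen from $x^*$. Let $Z,Z'$ be conditionally independent draws from the density proportional to $e^{V_u}$. The true parameter is exchangeable with posterior draws, so $Z-Z'$ has the law of $Z$.

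Put $f(x)=\Gamma(\sqrt\lambda x)-\Gamma(x)$. Gaussian integration by parts gives
$$\frac d{du}\mathbb E\log\int e^{V_u}=-\tfrac14\mathbb E\big[f(Z)+f(Z')-f(Z-Z')\big]=-\tfrac14\mathbb Ef(Z).$$
To justify the first equality in integrated form, restrict the integral to a centred ball and let its radius grow. The logarithms are integrable because $\mathbb E\sup_x(|W(x)|-\varepsilon|x|^2)<\infty$ for all $\varepsilon>0$. The derivatives are dominated because $f\le C_n(1+|x|^2)$, restriction to a centred ball decreases the mean of $|x|^2$, and $\mathbb E\|Z\|^2\le4$.

A change of variables shows that $\mathbb E\log\int e^{V_1}-\mathbb E\log\int e^{V_0}=-\frac n2\log\lambda$. By concavity of $D$,
$$\int_0^1\mathbb E\big[\|Z\|^2D'(\lambda\|Z\|^2)\big]\,du\le\frac{2\log\lambda}{\lambda-1}\le2 .$$
As $\lambda\downarrow1$, $V_u$ converges pointwise to a copy of $V$, and the normalising constants converge by dominated convergence. Fatou's lemma completes the proof. ∎

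*Proof of Theorem 2.* Since $D'$ is non-increasing, (2) gives
$$m'(t)+\tfrac12m(t)D'(m(t))\le1 .$$
If $m$ reaches $r_*$, then $m'=0$ there, and by concavity $m$ stays constant. Thus $m(\infty)\le r_*$. The function $m'$ is bounded, integrable and tends to zero. Letting $t\to\infty$ in (2) gives $m(\infty)D'(m(\infty))=2$, so $m(\infty)=r_*$.

(a) By reversibility and Jensen's inequality,
$$\mathbb E[e^{iw\cdot(X_{2k}-X_0)}|\Pi]\ge\Big|\int e^{iw\cdot x}\,\Pi(dx)\Big|^2 .$$
Average over $w\sim N(0,\frac{2p}nI_n)$, apply Theorem 1, and let time tend to infinity. This gives $\limsup_n\mathbb Ee^{-p\Delta_\infty}\le e^{-pr_*}$ for every $p>0$. Hence $\mathbb P(\Delta_\infty<r_*-\varepsilon)\to0$ for every $\varepsilon>0$.

The function $\psi(r)=rD'(r)-2$ is continuous, vanishes at $r_*$, is positive beyond $r_*$, and satisfies $\psi(r)\ge r-2$. So the negative part of $\psi(\Delta_\infty)$ tends to zero in mean. By Lemma 15, so does the positive part. It follows that $\mathbb E\Delta_\infty\to r_*$.

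Finally,
$$\mathbb E\langle X_j-\bar x,X_k-\bar x\rangle=\tfrac12\big(\mathbb E\Delta_\infty-\mathbb E\|X_j-X_k\|^2\big).$$
Average over $j,k<N$ and use Theorem 1(ii). Uniform integrability holds because $X_k\sim\gamma$. The properties of $\mathcal E$ follow from those of $m$.

(b) Take $D_0(r)=b\big(\lambda r/(1+\lambda r)\big)^H$ with $H\in(0,1]$ and $b=8/H$. Then $rD_0'(r)\ge2$ at $r=1/\lambda$, so $r_*\le1/\lambda$.

Write $W_0=S-S(0)$, where $S$ is centred and stationary with covariance $\frac n2(b-D_0(\|x-y\|^2))$. Put $Z=\int e^{S-nb/4}d\gamma$. By the Cameron–Martin formula, $\Pi$ has the law that $Z^{-1}e^{S-nb/4}\gamma$ has under $Z\,d\mathbb P$. Splitting according to whether $Z<\varepsilon$ gives, for $r<2$,
$$\mathbb P(\Delta_\infty\le r)\le\varepsilon+\varepsilon^{-1}e^{nb/2}\,\gamma^{\otimes2}(\|x-y\|^2\le r)\le\varepsilon+\varepsilon^{-1}\big(e^{b+1}r/2\big)^{n/2}.$$
So $\mathbb P(\Delta_\infty\le r)\to0$ for $r=e^{-b-1}$. This probability is the expected $\Pi$-measure of the ball in (b). If $\lambda>e^{b+1}$, then $r_*<r$, and Theorem 1(ii) keeps the chain in that ball. ∎

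*Proof of Corollary 3.* Here $v=\kappa\ell^{2H}$, and $rD'(r)=r+\kappa Hr^H$ is strictly increasing. So Theorems 1 and 2(a) apply. With $z=\sqrt\kappa\,\ell^H/2$, the speed $\Theta$ is proportional to $z^{2/H}\Phi(-z)$. Since $z\varphi(z)/\Phi(-z)$ increases strictly, the unique maximum is at the stated root.

For the last claim we follow the approach of Cheridito (2001). By Stricker (1983), a Gaussian semimartingale is a quasimartingale. That is, the sums
$$\sum_j\mathbb E\big|\mathbb E[U_{s_{j+1}}-U_{s_j}\,|\,U_s,\ s\le s_j]\big|$$
are bounded over all partitions of a compact interval.

Take mesh $\varepsilon=1/M$. Let $-c_k$ be the covariance of two increments at lag $k\ge1$. Concavity of $m$ gives $c_k\ge0$, and
$$\sum_{k\le K}c_k=\tfrac12\big(m(\varepsilon)-m((K+1)\varepsilon)+m(K\varepsilon)\big)\le\varepsilon/2 .$$
The covariance matrix of the increments therefore has norm at most $2\varepsilon$. So the conditional mean of an increment, given the previous $M$ increments, has variance at least $(2\varepsilon)^{-1}\sum_{k\le M}c_k^2$.

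Hardy's inequality and Fatou's lemma give
$$\liminf_{M\to\infty}\varepsilon^{-3}\sum_{k\le M}c_k^2\ge\frac1{16}\int_0^1\Big(\frac{1-m'(t)}t\Big)^2dt .$$
By (2), $1-m'(t)\sim D(t)/2\sim\kappa t^H/2$ as $t\downarrow0$. The integral thus diverges when $H\le1/2$. The $M$ increments in $[1,2]$ then have conditional means whose standard deviations, divided by $\varepsilon$, tend uniformly to infinity. Hence $U$ is not a quasimartingale on $[0,2]$. ∎

## 8 Discussion

### 8.1 Expected squared jump distance

No other order of step size competes with that of Corollary 3. Suppose $\sigma_n^2n^{1/H}$ tends to $0$ or to $\infty$, and put $y=n^{1/H}\|\zeta\|^2$ with $\zeta\sim N(0,\sigma_n^2I_n)$. By bounded convergence,
$$n^{1/H}\,\mathbb E\|X_1-X_0\|^2\le\mathbb E\big[2y\,\Phi(-\sqrt{\kappa y^H}/2)\big]\to0 .$$
The spectral theorem gives $\mathbb E\|X_k-X_0\|^2\le k\,\mathbb E\|X_1-X_0\|^2$. Such a chain therefore makes no macroscopic progress in $O(n^{1/H})$ steps.

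### 8.2 Further work and open questions

(a) The proofs use stationarity throughout, and give no bound on total variation mixing. From other starting points we expect two-time equations of the kind studied by Cugliandolo and Le Doussal (1996).

(b) The term involving $x^*$ in (1) makes the environment seen from the chain exactly Gaussian. We have not treated the target $e^{W_0}\gamma$ without this term. Theorem 14 does cover a centred stationary potential on all of $\mathbb R^n$, seen from an equilibrium position of the chain: this is the case of bounded $D$.

(c) It would be natural to seek the corresponding limit for the Metropolis adjusted Langevin algorithm in fields with rough derivatives.

### 8.3 Heuristics for use in applications

The acceptance rate depends on $D$ only near zero, whereas equilibration depends on $rD'(r)$ at macroscopic distances. For these targets, tuning to the rate appropriate to the roughness is always the best choice on the time scale considered. It cannot reveal whether the chain is exploring the posterior. Theorem 2(b) shows this for a chain that is already stationary, complementing the cold-start examples of Bandeira et al. (2022).

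## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2022). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

Ben Arous, G., Dembo, A. and Guionnet, A. (2006). Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Related Fields* 136.

Bengtzelius, U., Götze, W. and Sjölander, A. (1984). Dynamics of supercooled liquids and the glass transition. *J. Phys. C* 17.

Breyer, L. A. and Roberts, G. O. (2000). From Metropolis to diffusions: Gibbs states and optimal scaling. *Stochastic Process. Appl.* 90.

Cheridito, P. (2001). Mixed fractional Brownian motion. *Bernoulli* 7.

Cugliandolo, L. F. and Le Doussal, P. (1996). Large time nonequilibrium dynamics of a particle in a random potential. *Phys. Rev. E* 53.

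Dandi, Y., Gamarnik, D., Pernice, F. and Zdeborová, L. (2025). Sequential dynamics in Ising spin glasses. arXiv:2506.09877.

Dembo, A., Guionnet, A. and Mazza, C. (2007). Limiting dynamics for spherical models of spin glasses at high temperature. *J. Stat. Phys.*; arXiv:math/0609546.

Dembo, A. and Subag, E. (2025). Dynamics for spherical spin glasses: Gibbs distributed initial conditions. arXiv:2503.23342.

Durmus, A., Le Corff, S., Moulines, E. and Roberts, G. O. (2017). Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. *J. Appl. Probab.* 54.

Fan, Z., Misiakiewicz, T., Wang, L. and Wen, G. G. (2026). Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102.

Gloria, A., Neukamm, S. and Otto, F. (2015). Quantification of ergodicity in stochastic homogenization: optimal bounds via spectral gap on Glauber dynamics. *Invent. Math.* 199.

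Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kabashima, Y. (2026). Synchronous and asynchronous Monte Carlo dynamics of mean-field spin glasses with rotationally invariant couplings: what they share and where they differ. arXiv:2610.24942.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37.

Kinzelbach, H. and Horner, H. (1993). Dynamics of manifolds in random media. *J. Phys. I France* 3.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Leutheusser, E. (1984). Dynamical model of the liquid-glass transition. *Phys. Rev. A* 29.

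Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Mattingly, J. C., Pillai, N. S. and Stuart, A. M. (2012). Diffusion limits of the random walk Metropolis algorithm in high dimensions. *Ann. Appl. Probab.* 22.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.

Stricker, C. (1983). Semimartingales gaussiennes: application au problème de l'innovation. *Z. Wahrsch. Verw. Gebiete* 64.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volume I. Springer.

Vogrinc, J. and Kendall, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* 31; arXiv:1910.09485.

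Yang, J., Roberts, G. O. and Rosenthal, J. S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* 130.

Zanella, G., Bédard, M. and Kendall, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* 127.

## Appendix A: Auxiliary results

**Lemma A.1.** *Let $S_K=\sum_{k<K}d_k$ be a martingale in a real Hilbert space. Suppose that $|d_k|\le b$, and that $\mathbb E[e^{(\psi,d_k)}|\mathcal F_k]\le e^{b^2|\psi|^2/n}$ for every $\psi$. Then*
$$\mathbb P(|S_K|^2>64xKb^2)\le e^{-nx}\qquad\text{for }x\ge1 .$$
*In particular, $\|S_K\|_{L^n}\le Cb\sqrt K$ for an absolute constant $C$.*

*Proof.* Put $\varrho^2=64xKb^2$ and
$$Z=\sum_{k<K}(S_k,d_k)\,1_{\max_{j\le k}|S_j|\le\varrho}.$$
If $|S_K|>\varrho$, expand $|S_k|^2$ at the first index where $|S_k|>\varrho$. This gives $Z\ge(\varrho^2-Kb^2)/2\ge\varrho^2/4$. On the other hand, $\mathbb Ee^{\lambda Z}\le e^{\lambda^2Kb^2\varrho^2/n}$. Chernoff's bound gives the tail estimate, and integrating it gives the moment estimate. ∎

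**Lemma A.2.** *There is at most one continuous function $\Delta$ on $\{0\le s\le t\le T\}$ with the following properties. It vanishes on the diagonal and satisfies (13) for some $c>0$. For every rational $t$, the function $\Delta(\cdot,t)$ is absolutely continuous and $R=-\partial_s\Delta$ satisfies (15) almost everywhere.*

*Proof.* By (3) and (13), $D'(\Delta(s,u))\le C(u-s)^{h^2-1}$. Iterating (15) with this integrable kernel shows that $R$ is essentially bounded, uniformly in $t$. Hence $R(s,t)=a/2+O((t-s)^{h^2})$. Together with (13), this gives $\Delta(s,t)\ge c'(t-s)$ for some $c'>0$.

Let $\hat\Delta$ be a second such function. Define
$$e(r)=\sup_{t\in\mathbb Q\cap[0,T]}\ \operatorname*{ess\,sup}_{(t-r)_+\le s\le t}|R(s,t)-\hat R(s,t)|,\qquad e(0)=0 .$$
By integration and continuity, $|\Delta-\hat\Delta|(s,s+x)\le xe(x)$. Subtract the two versions of (15) and use (3). For almost every $s$,
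$$|R-\hat R|(s,t)\le C\int_0^{t-s}x^{h-1}\big(e(x)+e(t-s-x)\big)\,dx .$$

Let $r_0=\sup\{r\le T:e(r)=0\}$. If $t-s\le r_0+\varepsilon$, the first term in the integrand vanishes for $x<r_0$, and the second vanishes for $x>\varepsilon$. Thus $e(r_0+\varepsilon)\le C\varepsilon^he(r_0+\varepsilon)$. For small $\varepsilon$ this forces $e(r_0+\varepsilon)=0$. Hence $r_0=T$ and $\Delta=\hat\Delta$. ∎
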